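# A Polynomial-Time Approximation Scheme for Euclidean Survivable Multigraphs with Arbitrary Connectivity Types in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given points in $\mathbb R^d$ with integer connectivity types $r_v\ge 0$, we seek a shortest multigraph on these points that has $\min\{r_u,r_v\}$ edge-disjoint paths between every two points $u,v$. Czumaj, Lingas and Zhao obtained a polynomial-time approximation scheme (PTAS) for types bounded by a constant. We give a randomized PTAS for *arbitrary* types, written in binary, in *every* fixed dimension.

The main ingredient is a convexity theorem. Under a density condition, a constant number of networks that are feasible only on average can be recombined into one feasible network of almost their average cost. As a corollary, we obtain a randomized PTAS for the vertex-connected problem with polynomially bounded types when Steiner points may be placed anywhere.

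## 1 Introduction

The *survivable network design problem* asks for a cheapest network that keeps its sites connected when links fail. In its standard form every site $v$ has a *connectivity type* $r_v$, and sites $u,v$ need $\min\{r_u,r_v\}$ disjoint paths. Sites of type $0$ are optional Steiner points. We study the Euclidean problem with edge-disjoint paths, where a link may be bought several times.

Czumaj, Lingas and Zhao [8] designed a PTAS for types in $\{0,1,2\}$, and noted that it extends to multigraphs with types bounded by a constant. Their definition of the problem allows types up to $n-1$.

Large types cause a new difficulty. An optimal network may spread the paths between two important sites over a wide region, so that they also serve many sites of low type. The different types therefore cannot be treated separately. A dynamic program in the style of Arora [1] would have to record the traffic at about $(\log n)^{d-1}$ portals of a cube. For $d\ge3$, even one bit per portal gives superpolynomially many states.

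### 1.1 New contributions

We remove the bound on the types. For every fixed $d$ and $\varepsilon>0$, our randomized algorithm runs in time polynomial in the input size and returns a feasible multigraph of expected cost at most $1+\varepsilon$ times the optimum (Theorem 18). It uses only the given points.

If Steiner points may be placed anywhere and the types are polynomially bounded, the same guarantee holds for simple graphs, with either vertex- or edge-connectivity (Corollary 19).

We divide space into cubes and list polylogarithmically many candidate networks for each. A linear program chooses a distribution over each list. Sampling from it gives a constant number of networks whose *average* is feasible, and the main work is to combine them. This takes three steps.

1. Linear programming duality shows that, in most small cubes, the global requirements depend on just one flow.
2. Such flows can be recombined cheaply, by ordering their paths along a random direction.
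3. At a suitable scale, the terminals inside a cube tolerate every recombination after a cheap repair.

### 1.2 Related works

The closest earlier result is [8], which builds on the schemes of Arora [1], Rao and Smith [18], and Czumaj and Lingas [6, 7]. The last two papers treat uniform constant connectivity. Schemes are also known for Steiner forest in low dimension [2, 3] and for several connectivity problems in planar graphs [4, 17].

For a *uniform* requirement $k$ in multigraphs, Karlin et al. [15] obtain the ratio $1+O(1/\sqrt k)$ in every metric, and Hershkowitz, Klein and Zenklusen [11] obtain $1+10/k$. These results do not cover mixtures of small and large types. For unrestricted types we know of no published ratio better than Jain's $2$ [13].

We use splitting-off [10, 16], uncrossing [12, 13], random dissections [1] and hierarchical nets [5, 19]. The recombination is inspired by lamination in the calculus of variations [9]. Choosing a scale at which curves are nearly straight is in the spirit of Jones [14].

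**Organization of the paper.** Section 2 collects notation and tools. Section 3 treats polylogarithmic types, Section 4 proves the convexity theorem, and Section 5 presents the scheme. Section 6 discusses extensions.

## 2 Definitions

Fix $d\ge2$ and a small $\varepsilon>0$. Let $n$ be an upper bound on the number of points, taken larger than any constant we need. Hidden constants may depend on $d$ and $\varepsilon$, except that those in error terms $O(\varepsilon)$ depend only on $d$. We assume exact arithmetic for geometric primitives. Lengths in linear programs are rounded to rationals, for which all estimates leave room.

**Definition 1. (Survivable multigraph problem)** *Given a finite set $P\subset\mathbb R^d$ and integers $r_v\ge0$, find a multigraph on $P$ of minimum total length with $\min\{r_u,r_v\}$ edge-disjoint paths between all $u,v\in P$.*

Choose a point $o$ of largest type as the *root*, and put $r_o=\infty$. The set $T$ of *terminals* consists of the points of positive type.

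**Networks.** A *network* $N$ is a finite geometric graph with nonnegative edge weights, regarded as capacities. Multigraphs are the integral networks. The cost $|N|$ is the sum of weight times length, and $N(S)$ is the weight of the cut defined by $S$. We write $N|_X$ for the part of $N$ in a region $X$.

We call $N$ *feasible for $U$* if every $u\in U\setminus\{o\}$ can send $r_u$ units of flow to $o$. The solutions of our problem are the multigraphs on $P$ that are feasible for $T$. We say that $N$ *routes* $N'$ if all edges of $N'$ can simultaneously be replaced by flows in $N$.

**Lemma 2. (Mader [16]; see also [10])** *Let $s$ be a vertex of a multigraph that has degree $2$ or at least $4$ and meets no bridge. Then some two edges $su,sv$ can be replaced by $uv$ without changing the edge-connectivity between any two other vertices.*

If all degrees are even, any vertex can thus be *split off* completely. By scaling, the same holds in every network, and it can be done in polynomial time [10]. The old network routes the new one, and the cost does not increase.

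**Lemma 3. (Jain [13])** *Let $G$ be integral, and suppose that $G+E$ is feasible for $U$. One can compute in polynomial time an integral $E'$ on $V(G)\cup U\cup\{o\}$ such that $G+E'$ is feasible for $U$ and $|E'|\le2|E|$.*

The restriction on the vertex set follows by first splitting off the other vertices of $E$.

A symmetric set function $F$ is *skew-supermodular* if any $S,S'$ satisfy at least one of
$$F(S)+F(S')\le F(S\cap S')+F(S\cup S'),\qquad F(S)+F(S')\le F(S\setminus S')+F(S'\setminus S).$$
Cut functions satisfy both inequalities in reverse. The requirement $f(S)$, which is the largest type on the side of the cut without $o$, is skew-supermodular. A network *covers* $F$ if $N(S)\ge F(S)$ for all $S$, and $S$ is *tight* if equality holds.

**Normalizing the input.** Let $\Gamma$ be twice the cost of the cheapest feasible network. Then $\mathrm{OPT}\le\Gamma\le2\,\mathrm{OPT}$, and by Lemma 3 every subinstance containing $o$ has optimum at most $\Gamma$.

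**Lemma 4.** *Given $R>0$, choose $\ln\rho$ uniformly in $[\ln R-1/\varepsilon,\ln R]$. Let the inner instance consist of the points within distance $\rho$ of $o$, and the outer instance of $o$ and the other points. Their optima have expected sum at most $(1+2\varepsilon)\mathrm{OPT}$. All finite outer types are at most $e^{1/\varepsilon}\mathrm{OPT}/R$.*

*Proof.* Replace each optimal edge $uv$ with $|uo|\le\rho<|vo|$ by $uo$ and $ov$. This adds at most $2|uo|$, and happens with probability at most $\varepsilon\ln(|vo|/|uo|)\le\varepsilon|uv|/|uo|$. The two sides now meet only at $o$, so each is feasible. Finally, $r_v|vo|\le\mathrm{OPT}$. □

Apply the lemma with $R=\Gamma/n^3$. Solve the inner instance by rounding up an optimal fractional solution, with error $O(\Gamma/n)$.

The outer types are $O(n^3)$, so a solution needs $O(n^5)$ edges. Discard the points farther than $\Gamma$ from $o$, and move the others to a grid of spacing $\Gamma/n^6$. Among coincident points keep one of largest type and attach the rest to it. The error is again $O(\Gamma/n)$. After rescaling, coordinates are polynomially bounded integers.

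Finally, round the positive types up to the sequence $j_0=1$, $j_{i+1}=j_i+\lceil\varepsilon j_i\rceil$. An optimal solution multiplied by $1+\varepsilon$ is feasible for the new types. By Lemma 3, the optimum grows by a factor of at most $1+2\varepsilon$.

**Definition 5. (Anchors)** *Let $A_{\ge j}$ be the set of points of $A$ with type at least $j$. A network* anchors $U$ at $A$ *if every $u\in U\setminus A$ can send $r_u$ units to $A_{\ge r_u}$.*

By the max-flow min-cut theorem, anchoring is transitive. Likewise, a network that anchors $U$ at $A$ and is feasible for $A$ is feasible for $U$.

**Lemma 6. (Anchoring)** *Let $N$ have at most $D\ge2$ sinks, with capacities summing to $\varphi$. Suppose every $u\in U$ can send $r_u$ units to the sinks, and has a point $a(u)\in A_{\ge r_u}$ within distance $\rho$. Then adding edges $u\,a(u)$ of total cost $O(\rho\varphi\log D)$ makes $N$ anchor $U$ at $A$. The additions can be integral if $N$ is.*

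*Proof.* Treat each type $j$ separately, with $A_{\ge j}$ contracted to one vertex. Give the edges $u\,a(u)$ minimal weights that let all terminals of type $j$ send $j$ units there.

Each $u$ with positive added weight lies in a set of cut value $j$ that avoids $A_{\ge j}$. Let $S_u$ be the smallest such set. If $u\in S_v$, the first cut inequality gives $S_u\subseteq S_v$. If $u\notin S_v$ and $v\notin S_u$, the second gives $S_u\cap S_v=\emptyset$. Hence the maximal sets $S_u$ are disjoint.

The weight added at such a set $S$ is $j-N(S)$. This is at most $j$, and at most the capacity of the sinks in $S$. So type $j$ needs weight at most $\min\{\varphi,jD\}$. The types grow geometrically and do not exceed $\varphi$, so the sum is $O(\varphi\log D)$. □

**Partitioning the space.** We work well inside a cube $\Omega$ of side $\Delta$, where $1\le\Delta\le n^{O(1)}$, and use a dyadic dissection with a uniformly random shift.

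**Definition 7. (Gauges)** *A* gauge *is a $1$-Lipschitz function $\sigma$ on $\Omega$ with values between $n^{-O(1)}$ and $O(\Delta)$. Its* size *is $\int_\Omega\sigma^{1-d}$. The partition $\mathcal Q(\sigma)$ consists of the maximal dissection cubes $X$ with $100\operatorname{diam}X\le\min_X\sigma$.*

On the concentric cube $10X$ we have $\sigma=\Theta(\operatorname{side}X)$. Thus the cubes $10X$ have bounded overlap, and $\sum_X\operatorname{side}X=O(\operatorname{size}\sigma)$.

For a given network, $\operatorname{cross}X$ is the total weight of its crossings of $\partial X$. We put $\operatorname{cr}\mathcal Q=\sum_{X\in\mathcal Q}\operatorname{side}X\cdot\operatorname{cross}X$.

**Lemma 8.** *Let $n^{-O(1)}\le\rho_0\le1$.*

*(a) The gauge $\operatorname{dist}(\cdot,A)+\rho_0$ has size $O(\Delta+\operatorname{MST}(A)\log n)$.*

*(b) Given a gauge $\sigma$ and a measure $\nu$, one can compute a gauge $\sigma'\le\sigma$ of size at most $\operatorname{size}\sigma+O(\nu(\Omega)\log^2n)$ such that $\nu(B(x,\sigma'(x)/2))\le2\sigma'(x)$ whenever $\sigma'(x)\ge\rho_0$.*

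*(c) Suppose that the side of the cube of $\mathcal Q$ containing $x$ is within a constant factor of a function of $x$, and that neither this function nor $N$ depends on the shift. Then $\mathbb E\operatorname{cr}\mathcal Q=O(|N|)$.*

*Proof.* (a) The $R$-neighborhood of $A$ has volume $O(R^d+R^{d-1}\operatorname{MST}(A))$. Sum over dyadic $R$.

(b) Take a lattice that has a point within $\rho_0/4$ of every point. While a lattice point $y$ has $\sigma(y)\ge\rho_0/2$ and $\nu(B(y,\sigma(y)))>\sigma(y)$, put $\rho=\sigma(y)/4$ and replace $\sigma(x)$ by $\min\{\sigma(x),\rho+|x-y|\}$. The size grows by at most
$$\int_\Omega\big((\rho+|x-y|)^{1-d}-(4\rho+|x-y|)^{1-d}\big)\,dx=O(\rho\log n).$$
Steps with $\rho\in[R,2R)$ have centers at least $2R$ apart, so their balls have bounded overlap. Hence $\sum\rho=O(\nu(\Omega)\log n)$. At the end, compare $x$ with its nearest lattice point.

(c) At each point only $O(1)$ side lengths $s$ are possible. A unit of length crosses the grid of spacing $s$ an expected $O(1/s)$ times. □

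## 3 Polylogarithmic Connectivity Types

We use the three phases of [8]: filtering, lightening and searching. Each needs a new implementation. In this section $\log^3n\le K\le(\log n)^{O(1)}$.

### 3.1 Filtering

**Lemma 9. (Filtering)** *One can compute a graph $H_0$ on a subset of $P$, of cost $O(\Gamma\log^2n)$, that supports a solution of cost $(1+O(\varepsilon))\mathrm{OPT}$. For every $\ell$, the endpoints of its edges longer than $\ell$ are $\Omega(\ell)$ apart.*

*Proof.* Take an optimal solution with the fewest edges, and a Steiner vertex $v$ in it. Its degree is at least $3$. By Lemma 2, applied to its $2$-edge-connected component, it meets at most three non-bridges. Two bridges $vx,vy$ make an angle of at least $60^\circ$, since otherwise $xy$ could replace the longer one. So the degree of $v$ is bounded in terms of $d$.

We claim that the Steiner vertices induce a forest. Suppose they contain a cycle. Every edge lies in a tight cut, so there is a minimal tight set $S$ that splits the cycle. Its cut is saturated by at least two edge-disjoint simple paths from a terminal to $o$. These paths cross it once each and use no bridge. A cycle vertex with both cycle edges in the cut would therefore meet four non-bridges. Hence $S$ contains a cycle edge $e$. Let $S'$ be a tight set cutting $e$. Then $S\cap S'$ or $S\setminus S'$ is tight and cuts $e$, contrary to minimality.

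In this forest, the Steiner vertices have pairwise edge-disjoint paths to terminals: root each tree, step to a first child, and then always to a second child. Thus $\sum_v\operatorname{dist}(v,T)\le\mathrm{OPT}$.

For $1\le2^i\le\Gamma$, take a $2^i$-net of $P$, with $P$ itself for $i=0$, and keep its points within $3\cdot2^i/\varepsilon$ of $T$. Let $P^*$ consist of $T$ and the kept points. Each $v$ can move by at most $\varepsilon\operatorname{dist}(v,T)$ into $P^*$, at total cost $O(\varepsilon)\mathrm{OPT}$. Scale $i$ keeps $O(\Gamma/2^i)$ points, so $\operatorname{MST}(P^*)=O(\Gamma\log n)$.

Let $H_0$ be the net spanner of $P^*$ [5]: in nested $2^i$-nets, join the points of each net that are within $O(2^i/\varepsilon)$ of one another. It has stretch $1+\varepsilon$, cost $O(\operatorname{MST}(P^*)\log n)$, and the separation property. □

### 3.2 Lightening

Call a graph *light* if every dissection cube contains only $(\log\log n)^{O(1)}$ vertices that have an edge leaving the cube.

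**Lemma 10. (Lightening)** *For any subgraph $H_1$ of $H_0$, one can compute a random light graph $H$ on the same vertices and a path in $H$ for each edge of $H_1$, with the following property. If a multigraph $G$ on $H_1$ is rerouted along these paths and its multiplicities are then capped at $K$, its expected cost is at most $(1+\varepsilon)|G|+|H_1|/K$.*

*Proof.* Put $q=K^2\log^2n$, and let $\delta$ be a power of two that is a small multiple of $\varepsilon/\log q$. Use a random dissection whose hyperplanes lie at half-integers. For such a hyperplane $h$, let $s(h)$ be the largest side of the cubes it bounds. Then $\Pr[s(h)\ge s]\le1/s$.

Let $E_h$ be the set of edges crossing $h$. Every cube $Y$ of side at most $s(h)$ that contains endpoints of $E_h$ gets a representative $p_h(Y)$. For a unit cube this is its only point. Otherwise it is the representative of a child containing the most endpoints, counted with multiplicity.

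For an edge $e=uv$, choose a hyperplane $h$ that it crosses with $s(h)$ largest. If $|e|>\delta s(h)$, keep $e$. Otherwise walk from each of $u,v$ through the representatives of its ancestor cubes, up to side $\delta s(h)$, and join the last two representatives.

*Cost.* A step into a cube of side $s$ has length $O(s)$ and requires $s(h)\ge s/\delta$. Given that event, the cubes involved depend only on $h$ and on the shift parallel to $h$. So each potential step has expected cost $O(\delta)$.

A step of positive length at least doubles the number of endpoints in the current cube. Among cubes with at most $q$ endpoints, each pair $(e,h)$ thus has $O(\log q)$ such steps. An edge $e$ crosses $O(|e|)$ hyperplanes. These steps, and their effect on the joining edges, therefore cost at most $\varepsilon|G|$.

For each $h$, only $O(|E_h|\log n/q)$ cubes have more than $q$ endpoints. Each accounts for $O(1)$ distinct steps and joining edges, of multiplicity at most $K$. Their expected total cost is $O(K|H_1|\log n/q)\le|H_1|/K$.

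*Lightness.* Let $X$ have side $s$. Kept edges leaving $X$ are longer than $\delta s$, so they have $O(\delta^{-d})$ endpoints in $X$.

A new edge for $h$ leaves $X$ only if $s(h)\ge s$. Its endpoint in $X$ is then the representative of a subcube of side at least $\delta s$, which gives $O(\delta^{-d})$ points for each $h$. Only $O(1)$ such hyperplanes lie within distance $s$ of $X$. For all the others, the representatives are endpoints of edges longer than $s$, and $X$ contains $O(1)$ of these. □

### 3.3 Searching

**Lemma 11. (Searching)** *Let $H$ be light, let $A$ be a set of $O(1)$ points, and let $U\subseteq V(H)$ have types at most $K$. Let $I$ be a half-integral network on $A$ of total weight at most $K$. Consider multigraphs $G$, using edges of $H$ and arbitrary edges incident to $A$, such that $G$ anchors $U$ at $A$ and $2G$ contains edge-disjoint paths realizing the edges of $2I$. A cheapest such $G$ can be found in polynomial time.*

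*Proof.* Capping multiplicities at $K$ preserves both conditions. We use dynamic programming over the dissection. The *live* vertices of a cube are those of $A$ and those with an edge of $H$ leaving the cube. Let $w=(\log\log n)^{O(1)}$ bound their number. The multiplicity of an edge is chosen at the smallest cube containing its endpoints outside $A$.

The paths for $2I$ form $O(1)$ integral flows. For each of them, the state records the net flow at every live vertex.

For each type $j$, contract $A_{\ge j}$ to a sink. The state records a *summary* of the doubled network in the cube. This is a multigraph on the live vertices and at most $w$ unnamed terminals of type $j$, with multiplicities at most $2K+1$. A transition unites the children's summaries, adds the new doubled edges, and applies any sequence of the following operations:

- delete edges;
- split off a non-live vertex that is not a terminal of type $j$;
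- split off a non-live terminal of type $j$ that can send $2j$ units, inside the summary, to the sink and the other remaining terminals of type $j$.

At the top we check that every remaining terminal can send $2j$ units to the sink. The operations never increase a cut. Undoing them one at a time therefore shows that an accepted $G$ anchors $U$.

Conversely, let $G$ satisfy the conditions. All degrees of $2G$ are even, so Lemma 2 supplies splittings that preserve the connectivity of the remaining terminals. Multiplicities above $2K+1$ can be reduced in steps of two.

Suppose that no non-live terminal can be removed. Then each has a cut of value below $2j$ in the summary, isolating it from the sink and the other terminals. The smallest minimum isolating sets are disjoint, by the second cut inequality. Each contains a live vertex, since it would otherwise be a violated cut of the whole network. So at most $w$ such terminals remain, and $G$ is accepted.

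There are $O(\log K)$ types, and hence $2^{(\log\log n)^{O(1)}}$ states and transitions per cube. □

Taking $A=\{o\}$ and $I=0$ gives the following.

**Theorem 12.** *If all finite types are $(\log n)^{O(1)}$, a solution of expected cost $\mathrm{OPT}+O(\varepsilon)\Gamma$ can be found in polynomial time.* □

## 4 Mixing Networks

Fix constants $t\ge2$ and $\gamma>0$. Let $\Pi\ni o$ be a set of polynomially many points in $\Omega$, where points outside $P$ have type $0$. Let $G_1,\dots,G_t$ be multigraphs on $P\cup\Pi$ with polynomially many edges, such that:

- **(M1)** each $G_i$ anchors $T$ at $\Pi$;
- **(M2)** disjoint copies of $G_1/t,\dots,G_t/t$, glued only along $\Pi$, form a network that is feasible for $\Pi$.

Put $m=\sum_i|G_i|$ and $L=\operatorname{MST}(\Pi)+\Delta$. We shall construct a solution of expected cost at most $m/t+\gamma m+L(\log n)^{O(1)}$.

We use constants
$$\theta,\ \delta,\ 1/h,\ \eta,\ \beta,\ \alpha,\ 1/k,\ \zeta,\ 1/k',$$
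each sufficiently small in terms of $t$, $\gamma$ and its predecessors. Here $\eta$ is a power of two and $t-1$ divides $h$. Hidden constants may now depend on $t$. Any further dependence is shown by a subscript, with $*$ standing for all these constants.

A quantity is *negligible* if its expectation is at most $\gamma'm+L(\log n)^{O_*(1)}$, where the choice of constants makes $\gamma'$ as small as we wish.

### 4.1 Towers

To separate parallel edges, we add one coordinate. Number the edges of all the $G_i$. Redraw edge $j$ so that it rises to height $j\rho_0$, runs horizontally, and descends again. Let $\mu$ be the length measure of this drawing.

Choose $\rho_0=n^{-O(1)}$ so small that the $\mu$-mass within distance $O(\rho_0)$ of the vertical segments and of $\Pi$ is at most $1$. Until we project back, $d$ denotes the larger dimension, and crossings refer to $\sum_iG_i$.

A *tower* on a cube is a sequence of nested dyadic partitions $\mathcal T_0,\mathcal T_1,\dots$, starting with the cube itself. Each cube $Y$ with parent $X$ has a concentric ball $B_Y$ of radius $\varrho_Y\le\eta\operatorname{side}X$. We require that all cubes of the level of $Y$ that meet $B_Y$ have diameter at most $\eta\varrho_Y$. The cube $Y$ is *crowded* if
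$$\frac{\mu(B_Y)}{\varrho_Y}>\eta\,\frac{\mu(X)}{\operatorname{side}X}.$$

Put $M=kk'^2$, $q_s=(\log n)^{3(M-s)+4}$ and $\sigma_0=\operatorname{dist}(\cdot,\Pi)+\rho_0$. For $s=1,\dots,M$, apply Lemma 8(b) to $\eta^2\sigma_{s-1}$ and $\mu/q_s$. Call the result $\sigma_s'$, and put $\sigma_s=\eta^2\sigma'_s$. Then
$$\operatorname{size}\sigma_s=O_*(L\log n+m\log^2n/q_s).\tag{1}$$
Let $\mathcal Q_s=\mathcal Q(\sigma_s)$, with one random shift for all $s$. For $Y\in\mathcal Q_s$ with center $y$, put $\varrho_Y=\sigma'_s(y)/2$. These partitions induce a tower on each of their cubes.

Their crowded cubes have negligible mass. Indeed, $\mu(B_Y)\le4q_s\varrho_Y$ if $\sigma'_s(y)\ge\rho_0$. Otherwise $B_Y$ meets at most one horizontal segment, so the same bound holds unless it meets a vertical one. Apart from mass $1$, a crowded $Y$ thus has a parent with $\mu(X)\le4q_s\operatorname{side}X/\eta$. Now apply (1) to level $s-1$.

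### 4.2 Reduction to One Commodity

The *boundary* $\partial g$ of a flow $g$ is the signed measure recording inflow minus outflow at each point.

**Lemma 13.** *Let $N=N_0+\sum_CN_C$, where the vertex set of each cell $N_C$ has diameter at most $\rho$. Suppose $N$ covers a skew-supermodular function $F\le\varphi$, and $F(S)$ depends only on $S\cap D$ for a set $D$ of ports. Then there are flows $g_C$ in $N_C$, zero if the cell contains a port, and a network $E$ with*
$$|E|\le\delta|N|+O(|D|\rho\varphi/\delta),$$
*such that $N_0+E+\sum_CN'_C$ covers $F$ whenever each $N'_C$ carries a flow with boundary $\partial g_C$.*

*Proof.* Identify coincident vertices. Minimize $|z|+|w|/\delta$ over networks $z\le N$ and arbitrary networks $w$ on $V(N)$ such that $z+w$ covers $F$. Then $|w|\le\delta|N|$.

By uncrossing, some optimal dual solution $(y_S)$ has cross-free support, and all its sets are tight. Discard those with $F(S)=0$, which no edge of $z+w$ crosses. Represent the others by a tree with edge lengths $y_S$, and map $V(N)$ into that tree. Dual feasibility and complementary slackness give
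$$d_y(u,v)\le|uv|/\delta\ \text{ for all }u,v,\qquad d_y(u,v)\ge|uv|\ \text{ for edges of }z+w.$$
Every remaining cut has ports on both sides. Call the branch points and the images of ports *nodes*. They divide the tree into at most $2|D|$ *segments*, along each of which $F$ is constant.

Subdivide the edges of $z+w$ where their images pass through nodes. Orient each segment, and orient the edges over it accordingly. These edges, used to capacity, form a flow that is conserved over the interior of the segment. To see this, consider the vertices over one interior point. No edge joins two of them. Moving any one of them across the tight cut just before the point cannot decrease that cut, so its outflow is at least its inflow. The cut just after the point has the same value, so equality holds for each.

A cell is *good* if it maps into the interior of one segment. Then let $g_C$ be its oriented $z$-edges. For the other cells put $g_C=0$, and let $E$ consist of their $z$-edges and $w$. Those cells map within $\rho/\delta$ of a node. This part of the tree has length $O(|D|\rho/\delta)$, and each of its cuts has weight at most $\varphi$. The bound on $|E|$ follows.

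After the replacement, each segment still has a flow with its old boundary, and these flows are edge-disjoint. Decompose them into paths and shortcut each path. This gives a network $N''$ on the vertices over nodes, in which every segment cut is tight. It suffices to show that $N''$ covers $F$.

Suppose not, and choose a violated set $S$ crossing the fewest segment cuts. If it crossed one, uncrossing with that tight cut would give a violated set crossing fewer. So each segment has a side that lies entirely inside or outside $S$. Direct the segment away from such a side. At a sink node of the resulting tree, every branch lies entirely inside or outside $S$.

Extend $S$ over the interiors of the segments accordingly. Each vertex over the sink node has the same degree towards each branch in $N''$ as in $z+w$. Hence $N''(S)$ equals a cut of $z+w$ with the same ports, and is at least $F(S)$. This is a contradiction. □

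### 4.3 Mixing Flows

For a signed measure of total mass zero, let $\|\cdot\|$ be the least cost of a flow with that boundary, using arbitrary straight edges. By duality, it is the largest integral of a $1$-Lipschitz function against the measure.

**Lemma 14.** *Let $\mathcal T_0,\dots,\mathcal T_h$ be a tower on $C$ whose crowded cubes have total mass $\mu_{\rm cr}$. Let $g_i$ be a flow in $G_i|_C$ that is conserved in the interior of $C$. One can choose random indices $i(a)$ for $a\in\mathcal T_h$, each uniform in $\{1,\dots,t\}$, so that*
$$\mathbb E\Big\|\sum_a\partial(g_{i(a)}|_a)-\frac1t\sum_i\partial g_i\Big\|\le\delta\Big(\mu(C)+\frac1h\sum_l\operatorname{cr}\mathcal T_l\Big)+O(\mu_{\rm cr}).$$

*Proof.* Divide the tower into $t-1$ blocks of height $h'=h/(t-1)$. In block $i$, every unassigned cube is divided between index $i$ and the average of indices $i+1,\dots,t$.

It suffices to analyze one such cube and block, which we again call $C$ and $\mathcal T_0,\dots,\mathcal T_{h'}$. Let $g$ be $g_i$ minus the average of $g_{i+1},\dots,g_t$, and let $\lambda=1/(t-i+1)$. On the cubes $Y$ of some level we need values $\chi(Y)\in\{0,1\}$, each of mean $\lambda$, for which
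$$\Big\|\sum_Y(\chi(Y)-\lambda)\,\partial(g|_Y)\Big\|\tag{2}$$
is small. Write $\bar\tau=\mu(C)+\frac1{h'}\sum_l\operatorname{cr}\mathcal T_l$.

*Choosing a level.* Let $v(X)=\int x\,d\partial(g|_X)$ be the total displacement of $g$ in $X$. Put
$$V_l=\sum_{X\in\mathcal T_l}|v(X)|,\qquad W_l=\sum_{X\in\mathcal T_l}\|\partial(g|_X)\|.$$
Then $V_l\le W_l\le W_{l+1}\le\mu(C)$. We also have
$$W_l\le V_{l+1}+O(\sqrt\eta)\,(\mu(C)+\operatorname{cr}\mathcal T_l).$$
Indeed, smooth an optimal Lipschitz function for $X$ at radius $\sqrt\eta\operatorname{side}X$. Its values change by at most that radius, and its gradient then varies by $O(\sqrt\eta)$ on each child.

Choose $l$ uniformly from $1,\dots,h'-1$. Telescoping gives $\mathbb E(W_{l+1}-V_l)=O(1/h+\sqrt\eta)\bar\tau$.

For $X\in\mathcal T_l$, let $\hat g$ be the sum of cheapest flows with boundaries $\partial(g|_Y)$, over the children $Y$. The flow for $Y$ stays in $Y$ and costs at most $\mu(Y)$. Let $e$ be a unit vector in the direction of $v(X)$, and define the deviation
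$$\operatorname{dev}X=\int_{\hat g}|\text{tangent}-e|.$$
The integral of $|\text{tangent}-e|^2$ is $2(|\hat g|-|v(X)|)$. By Cauchy–Schwarz,
$$\mathbb E\sum_X\operatorname{dev}X=O(h^{-1/2}+\eta^{1/4})\,\bar\tau.\tag{3}$$

Now fix $X$, scale it to unit side, and put $\tau=\mu(X)+\operatorname{cross}X$. Its contribution to (2) is the boundary of the flow $(\chi-\lambda)\hat g$. We may add or remove pieces of $\hat g$ if we count their cost as error. Choose constants $\ell,\iota,\kappa$ successively small in terms of $\delta$, before $h$ and $\eta$.

*Straightening.* Decompose $\hat g$ into cycles and paths. The paths have total weight at most $\tau$. Discard the cycles, whose length is at most their deviation.

Parametrize a path $\pi$ by arclength. Keep the parameters at which $\int_0^x(|\pi'-e|-\frac12)$ is at its running minimum. The other parameters have measure at most twice the deviation of $\pi$. Interpolate linearly across the gaps, and drop a final gap.

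Call the coordinate along $e$ *time*. Between any two kept parameters, $|\pi'-e|$ averages at most $\frac12$. So the new curve is the graph of a $1$-Lipschitz function of time, whose variation is at most the deviation of $\pi$.

Cut time into slabs of length $\ell$. In each slab keep only the graphs that span it. The error so far is $O(\operatorname{dev}X+\ell\tau)$.

*Coloring.* In each slab choose a uniformly random direction $\xi\perp e$. The *rank* of a point is the total weight of the graphs that, at its time, have smaller $\xi$-coordinate. Cut the rank axis into intervals of length $\kappa\tau$, with a random offset. Color each interval independently, $1$ with probability $\lambda$ and $0$ otherwise. Let $\chi(Y)$ be the color of the rank of the center of $Y$.

For the analysis, split the graphs into strands of an arbitrarily small common weight $w$, and perturb them into general position. At each time a strand has the color of its rank. There are three further errors.

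*(i) Replacing $\chi$ by the strand colors.* Points within $\eta$ of a slab boundary contribute $O(\eta\tau/\ell)$. Crowded cubes contribute their mass and $O(\operatorname{dev}X)$.

Let $x$ be any other point on a strand, lying in a child $Y$ with center $y$. Consider the offsets of a graph from $x$ and from $y$, each taken at the time of that point. They differ by at most $2\eta\varrho_Y$. If the first has length at least $\varrho_Y/4$, the graph is counted in just one of the two ranks with probability $O(\eta)$.

Otherwise, either the graph is interpolated at the time of $x$, or its original path has length at least $\varrho_Y/4$ inside $B(x,\varrho_Y/2)$. Graphs of the second kind have weight $O(\mu(B_Y)/\varrho_Y)=O(\eta\tau)$. The weight of the interpolated graphs, integrated over time, is $O(\operatorname{dev}X)$.

Ranks at distance $z$ have different colors with probability at most $z/(\kappa\tau)$. Integrating over $x$ gives the error $O((\eta\tau+\operatorname{dev}X)/\kappa)$.

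*(ii) Exchanges of rank.* When two strands $\pi_1,\pi_2$ exchange ranks, their colors differ with probability at most $w/(\kappa\tau)$. The resulting boundary is cancelled by an edge of weight $w$ between them.

While their offset $u=\pi_1-\pi_2$ changes by $du$, it turns through an angle of at most $|du|/|u|$. This angle bounds the probability that $\xi\cdot u$ changes sign. So the expected sum of the distances $|u|$ over all their exchanges is at most $\int|du|$, which is at most the sum of their deviations. Summing over pairs gives the error $O(\operatorname{dev}X/\kappa)$.

*(iii) Ends of slabs.* Cover each end by $O(\iota^{-d})$ cells of diameter $\iota$. Moving the strand ends to the cell centers costs $O(\iota\tau)$. In each cell, the weighted sum of color minus $\lambda$ has mean $0$ and variance at most $\kappa\tau^2$. Over all slabs the error is $O((\iota+\iota^{-d}\sqrt\kappa)\tau/\ell)$.

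Apart from the mass of crowded cubes, the total error in $X$ is
$$O\Big(\ell+\frac{\iota+\iota^{-d}\sqrt\kappa+\eta}{\ell}+\frac\eta\kappa\Big)\tau+O\Big(\frac{\operatorname{dev}X}{\kappa}\Big).$$
Sum over $X$ and use (3). □

### 4.4 Keeping the Terminals Anchored

Lemma 14 preserves one flow per cube, but takes no account of the terminals inside. We now find a level at which they tolerate any choice of indices.

**Lemma 15.** *One can compute a random level among the $\mathcal Q_s$ and a set of* regular *cubes in it, containing no point of $\Pi$. Each regular $Q$ gets a $(\delta\operatorname{side}Q)$-separated set $A(Q)$ of terminals and a tower of height $h+1$, whose bottom cubes are called* grains. *The following hold.*

*(a) The irregular cubes, and the crowded cubes of the towers, have negligible mass. Each tower level, taken over all $Q$, has $\mathbb E\operatorname{cr}=O(m+1)$.*

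*(b) There is a network $E_1$ of negligible cost such that, for every regular $Q$ and every choice of indices $i(a)$ for its grains, $E_1+\sum_aG_{i(a)}|_a$ anchors $T\cap Q$ at $A(Q)$. It attaches to the $G_i$ only at their vertices and at their crossings of cubes of $\mathcal Q_M$.*

*Proof.* We define anchors from the bottom up. For $X\in\mathcal Q_s$, scan the anchors of its children, or all its terminals if $s=M$, in order of decreasing type. Put a point in $A(X)$ if no chosen point is within $\delta\operatorname{side}X$. Every terminal of $X$ then has an anchor of at least its type within $2\delta\operatorname{side}X$.

*Straight paths.* Subdivide $2G_i$ at its crossings of the cubes of $\mathcal Q_M$, and regard $\Pi$ as one vertex. For $s=M,\dots,0$, split off all vertices except $\Pi$ and the anchors and crossings of level $s$. Halving the weights and drawing the edges straight gives a network $N^i_s$.

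By (M1), each anchor $u$ of level $s$ can send $r_u$ units to $\Pi$ in $N^i_s$. Each edge of $N^i_s$ belongs to one cube of $\mathcal Q_s$, with which we always count it, and corresponds to a path in every finer network. The cost $\sum_i|N^i_s|$ is nondecreasing in $s$.

Divide the levels into $k'$ equal blocks and choose one, $[s_0,s_1]$, at random. The cost increases across it by an expected $O((m+1)/k')$. Call the paths in $N^i_{s_1}$ that correspond to edges of $N^i_{s_0}$ *threads*.

Define a *defect* measure on the networks $N^i_{s_1}$. It has density $1$ off the threads. On a thread its density is the distance between the unit tangent and the direction of the thread's chord. As in (3), its expected total is $O((m+1)/\sqrt{k'})$.

*Constant proportions.* Label each thread by its index $i$ and by a direction $e_c$, from a fixed $\alpha$-net of the sphere, nearest to its chord direction. Let $\omega_c$ be the weighted length measure of the threads with label $c$. Add one more label with $\omega_0=\mu$. Put $\omega=\sum_c\omega_c$ and $p_c(X)=\omega_c(X)/\omega(X)$.

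The quantity $\sum_{X\in\mathcal Q_s}\omega(X)\sum_cp_c(X)^2$ is nondecreasing in $s$ and is $O(m+1)$. Divide the block into $k'$ windows of length $k$ and choose one, $[s,s+k]$, at random. For $Z\in\mathcal Q_{s+k}$ inside $R\in\mathcal Q_s$, define
$$\operatorname{imb}Z=\sum_c|\omega_c(Z)-p_c(R)\,\omega(Z)|.$$
The increase across the window is $\sum_Z\omega(Z)\sum_c(p_c(Z)-p_c(R))^2$. Hence $\mathbb E\sum_Z\operatorname{imb}Z=O_\alpha((m+1)/\sqrt{k'})$.

*Regular cubes.* Our level is $\mathcal Q_{s+1}$. Let $\operatorname{err}Q$ be the defect of $10Q$ plus the sum of $\operatorname{imb}Z$ over the cubes $Z$ meeting $10Q$. A cube $Q$ with parent $R$ is regular if:

1. $10Q$ lies in the interior of $R$;
2. $10Q$ avoids $\Pi\cup A(R)$;
3. $\operatorname{err}Q\le\zeta\mu(Q)$.

By the random shift, the first condition fails on expected mass $O(\eta(m+1))$. Cubes that fail the second because of $\Pi$ lie within $O(\rho_0)$ of $\Pi$. Only $O(\delta^{-d})$ cubes in $R$ fail it because of $A(R)$, and each is crowded or has mass at most $\eta^2\mu(R)$. The third condition fails on mass at most $\sum_Q\operatorname{err}Q/\zeta$. All these masses are negligible.

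Fix a regular $Q$, scale it to unit side, and write $p_c=p_c(R)$. No thread ends in $10Q$. We distinguish two cases.

**Case 1: parallel threads.** Suppose there is a unit vector $e$ such that the labels with $e_c$ farther than $\theta$ from $\pm e$ have $\sum p_c\le\theta$. Use the tower $\mathcal Q_{s+1},\dots,\mathcal Q_g$ on $Q$, where $g=s+h+2$.

Let $\omega^i$ be the measure of the threads with index $i$. Let $i_0$ be an index whose labels have the least total proportion. Then
$$\omega^i(Z)\ge\omega^{i_0}(Z)-\operatorname{imb}Z.\tag{4}$$
We show that, after cheap additions, $G_i|_a$ routes $N_g^{i_0}|_a$ for every grain $a$ and every $i$.

Edges of $N^{i_0}_g$ that belong to no thread are simply added, at a cost bounded by the defect. For any index, call the paths in $N_{s_1}$ of the remaining level-$g$ edges in $a$ *pieces*. Each piece ends on $\partial a$ or joins two anchors. So their total weight is at most $\operatorname{cross}a+\mu(a)/(\delta\operatorname{side}a)$.

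Orient every thread so that its chord has nonnegative inner product with $e$. Cut the pieces into arcs of length $b=\delta^2\operatorname{side}a$, averaging over the offset of the cuts. The leftover ends have total cost $O(\delta^2\operatorname{side}a\operatorname{cross}a+\delta\mu(a))$. Apart from these ends, the arcs of index $i$ that start in $Z$ have weight $\omega^i(Z)/b$.

Match arcs of index $i_0$ to arcs of index $i$ that start in the same $Z$, as far as (4) permits. Add the unmatched arcs and the leftover ends of index $i_0$. For each matched pair, join the two starts and the two ends, so that the second arc can replace the first. Before doing so, move every cut point to the next vertex of its path.

The two joining edges have length $O(\eta\operatorname{side}a)$ plus the integrals of $|\text{tangent}-e|$ over the two arcs. Over all threads in $Q$, this integral is $O(\theta\mu(Q)+\operatorname{err}Q)$. So the additions for all grains and indices cost
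$$O(\theta+\delta+\eta/\delta^2+\zeta)\,\mu(Q)+O(\delta^2)\sum_a\operatorname{side}a\operatorname{cross}a.$$
Every choice of indices now routes $N_g^{i_0}|_Q$.

In $G_i|_a$, each terminal can send its requirement to the crossings on $\partial a$, each of which absorbs at most one unit. Join the crossings to a grid of spacing $\delta\operatorname{side}a$ and apply Lemma 6. This anchors the terminals at $A(a)$, at cost
$$O(\delta\log(1/\delta))\operatorname{side}a\operatorname{cross}a.\tag{5}$$
The same argument in $N^{i_0}_g|_Q$ anchors $\bigcup_aA(a)$ at $A(Q)$, with $Q$ in place of $a$ in (5). Transitivity gives (b) for $Q$.

**Case 2: transversal threads.** Otherwise there are two labels $c,c'$ with proportions $\Omega_{\theta,\alpha}(1)$ whose lines make an angle $\Omega(\theta)$. We claim that, for $x\in Q$ and $\beta\le b\le r/32\le1/32$,
$$\omega(B(x,b))\le O(1/\theta)\,(b/r)^2\,\omega(B(x,r))+O_{\theta,\alpha,\beta}(\zeta)\,\mu(Q).\tag{6}$$

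Slide the points of the threads with label $c$ forward by an arclength $z\le r/4$. A point moves by $ze_c$ up to an error of $b$, unless the deviation from the chord direction along the way exceeds $b/2$. By Markov's inequality, the exceptional points have mass $O(\operatorname{err}Q/\beta)$. Up to additive errors of that order,
$$p_c\,\omega(B(x,b))\le\omega_c(B(x,2b))\le\omega_c(B(x+ze_c,3b))\le p_c\,\omega(B(x+ze_c,4b)).$$
The outer inequalities use the imbalance bound, as the cubes $Z$ have diameter below $\beta$.

Divide by $p_c$ and repeat with $c'$. Up to the error in (6), this bounds $\omega(B(x,b))$ by $\omega(B(x+ze_c+z'e_{c'},16b))$. For uniform $z,z'\in[0,r/4]$, a given point lies in the latter ball with probability $O(b^2/(\theta r^2))$. Averaging proves (6).

Now use the tower of uniform grids with ratio $\eta^5$, and $\varrho_Y=\eta^3\operatorname{side}X$. By (6), the parent of a crowded cube has
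$$\mu(X)\le O(\eta^2/\theta)\,\omega(3X)+O_{\theta,\eta,\alpha,\beta}(\zeta)\,\mu(Q).$$
The number of cubes in the tower depends only on $\eta$ and $h$. So crowded cubes have negligible mass.

A terminal $u\in Q$ sends $r_u$ units out of $10Q$, and hence $\mu(B(u,\beta))\ge\beta r_u$. By (6),
$$r_u\le O(\beta/\theta)\,\omega(3Q)+O_{\theta,\alpha,\beta}(\zeta)\,\mu(Q).$$
Choose anchors among the terminals of each grain by the greedy rule, and anchor its terminals there as in (5). There are $O_{\delta,\eta,h}(1)$ such anchors $u$. Join each with weight $r_u$ to a point of largest type in $A(Q)$. The total cost is negligible, since $\beta$ and $\zeta$ were chosen after $\delta,h,\eta$.

In both cases, Lemma 8(c) bounds the expected $\operatorname{cr}$ of each tower level. This completes (a), and shows that the sum of the costs (5) is negligible. □

### 4.5 The Mixing Theorem

Recombination creates vertices outside $P$. The next lemma removes them.

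**Lemma 16.** *Let $G$ be a multigraph on $P\cup Z$ that is feasible for $T$, where $Z\cap P=\emptyset$. One can compute a solution on $P$ of cost $|G|+O(\operatorname{MST}(Z\cup\{o\})\log n+\Delta)$.*

*Proof.* Add two copies of the spanning tree of $Z\cup\{o\}$, and let $L'$ be its length. Each bridge incident to $Z$ now leads to its own pendant part inside $P$, so there are at most $n$ such bridges.

Group the bridges with length in $[\ell,2\ell)$, for dyadic $\ell\ge\Delta/n$, by the grid cell of diameter $\ell$ that contains their outer endpoint. Keep one bridge in each group, and reattach the other pendant parts to its outer endpoint. This preserves feasibility and does not increase the cost.

Each length class has $O(1+L'/\ell)$ groups. So all remaining bridges at $Z$ can be doubled at cost $O(L'\log n+\Delta)$. Add a subset of the tree edges to make all degrees in $Z$ even. Now $Z$ and its neighbors lie in one $2$-edge-connected component, and Lemma 2 splits off all of $Z$. □

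**Theorem 17. (Mixing)** *For all $d,\varepsilon,t,\gamma$ there is a constant $c$ with the following property. Given multigraphs satisfying (M1) and (M2), a randomized polynomial-time algorithm finds a solution on $P$ of expected cost at most $m/t+\gamma m+L\log^cn$.*

*Proof.* Apply Lemma 15. Let $U$ consist of $\Pi$, the sets $A(Q)$, and all terminals in irregular cubes. Glue the networks $G_i/t$ along $U$. By (M1) and (M2), the resulting network $W$ is feasible for $U$.

For each regular $Q$, place a grid of spacing $\delta\operatorname{side}Q$ on $\partial Q$. Cut each edge where it crosses $\partial Q$, and join both ends to the nearest grid point. These *spurs* have negligible cost. The part of $W$ in $Q$ now meets the rest only at the grid. Let $D$ consist of the grid and $A(Q)$.

We process the regular cubes one at a time, keeping $W$ feasible for $U$. Inside $Q$, split off all vertices except $D$ and the crossings of the children $C$ of $Q$ in its tower. The remaining network $N$ consists of the inner spurs $N_0$ and one cell $N_C$ for each child. Every edge of $N_C$ represents a path in a single $G_i|_C$.

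For $S\subseteq V(N)$, let $F(S)$ be the maximum of requirement minus outside capacity, over all cuts of $W$ that agree with $S$ on $D$. Requirements here refer to $U$. This function is skew-supermodular and is covered by $N$. Any network covering it can replace $N$.

To bound $F(S)$, take the vertices within a random radius below $\frac12\delta\operatorname{side}Q$ of the anchors in $S$, and put each grid point on its required side. The expected value of this cut shows that
$$F\le O\big(\operatorname{cross}Q+\mu(Q)/(\delta\operatorname{side}Q)\big).$$
Apply Lemma 13, with $|D|=O(\delta^{-d})$ and $\rho=\eta\operatorname{side}Q$. The networks $E$ have negligible total cost.

Expanding edges into paths turns $g_C$ into $\frac1t\sum_ig_i$, where $g_i$ is a flow in $G_i|_C$ that is conserved in the interior. Choose indices for the grains of $C$ by Lemma 14. Let $N'_C$ be $\sum_aG_{i(a)}|_a$, together with a cheapest flow that corrects the difference of the boundaries. The corrections are negligible by Lemmas 14 and 15(a). Replace $N$ by $N_0+E+\sum_CN'_C$.

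When all cubes are processed, add $E_1$. By Lemma 15(b), the result is feasible for $T$. It consists of the multigraph $G=\sum_aG_{i(a)}|_a$ and a negligible network, which includes everything in the irregular cubes. Since the indices are uniform, $\mathbb E|G|\le(m+1)/t$.

Subdivide $G$ at its crossings of $\mathcal Q_M$. Move each crossing to a grid of spacing $\delta\operatorname{side}X$ in a cube $X\in\mathcal Q_M$ that it bounds. In the negligible network, join its old and new positions with weight $2$. This preserves feasibility and costs $O(\delta\operatorname{cr}\mathcal Q_M)$.

Project back to the original space, and make the negligible network integral by Lemma 3. The vertices outside $P$ now lie in $\Pi$ or in these grids. With $o$, they have a spanning tree of length $O_*(L+\operatorname{size}\sigma_M)$. By (1), Lemma 16 removes them at negligible cost.

All partitions have polynomial size. The linear program of Lemma 13 has a separation oracle consisting of $2^{|D|}=O_*(1)$ minimum-cut computations. Its dual can be uncrossed in polynomial time by [12, Theorem 2], applied to $F$ plus a constant. After each cube we round the new weights up to multiples of a small inverse polynomial, which keeps their bit length bounded. The other steps are splittings, minimum-cost flows and sorting. The network $E_1$ need not be computed, since Lemma 3 only needs it to exist. □

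## 5 Polynomial-Time Approximation Scheme for Arbitrary Types

We choose new constants in the following order. Let $\delta$ be small in terms of $d$ and $\varepsilon$, and let $D=O(\delta^{-d})$ be the bound on anchors per cube obtained below. Put $t=\lceil(D/\varepsilon)^4\rceil$ and $\gamma=\varepsilon/t$. Take $c$ from Theorem 17, and put $K=\lceil\log^{c+3}n\rceil$.

Apply Lemma 4 with $R=\Gamma/K$. The outer instance has types $O(K)$, and Theorem 12 solves it. From now on we consider the inner instance, for which $\Delta=O(\Gamma/K)$. Apply Lemma 9 to it.

**Cubes and anchors.** Let $T'$ be the set of terminals of type above $K$, including $o$. Dividing an optimal solution by $K$ and applying Lemma 3 gives $\operatorname{MST}(T')=O(\Gamma/K)$.

Apply Lemma 8(b), with $\rho_0=1$, to $\operatorname{dist}(\cdot,T')+1$ and to $1/K$ times the length measure of a minimum spanning tree of $T$. The resulting gauge $\sigma$ has size $O(\Gamma\log^2n/K)$. Form $\mathcal Q(\sigma)$ with a random shift.

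Scan the terminals in order of decreasing type, and then the points of a fine lattice. Put a point $x$ in $\Pi$ if no chosen point is within $\delta\sigma(x)$. For a cube $C$, let $\Pi(C)$ be the set of anchors within $3\delta\max_C\sigma$ of $C$. There are at most $D$ of them, and they are $\Omega(\delta\operatorname{side}C)$ apart. Consequently,
$$L=\operatorname{MST}(\Pi)+\Delta=O(\Gamma\log^2n/K).\tag{7}$$

Let $U(C)=(T\cap C)\setminus\Pi$. Terminals with $\sigma\le1$ are anchors, since distinct terminals are at least $1$ apart. In particular, the types in $U(C)$ are at most $K$. Also $U(C)$ is empty if $\sigma\le1$ anywhere in $C$, and hence if $o\in C$.

In the other cubes, the spanning tree of $T$ has length $O(K\operatorname{side}C)$ inside $3C$. It therefore has $O(K)$ components there that meet $C$. So $K$ copies of a minimum spanning tree of $U(C)\cup\Pi(C)$ anchor $U(C)$ at $\Pi(C)$, at cost $O(K^2\operatorname{side}C)$.

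**Candidates.** For each $C$, apply Lemmas 10 and 11 to the subgraph of $H_0$ induced by $C$, with $A=\Pi(C)$, $U=U(C)$, and $K^3$ in place of $K$.

Let $G_{C,0}$ be the cheaper of the answer for $I=0$ and the tree solution just described. Let $c_0(C)$ be its cost. For every nonzero half-integral network $I$ on $\Pi(C)$ with $|I|\le c_0(C)/\varepsilon$, compute the answer $G_{C,I}$. Such an $I$ has total weight $O(K^2)$, so there are polylogarithmically many candidates.

**The linear program.** Its variables are a probability distribution $(\lambda_{C,I})_I$ for each $C$, and a network $Y$ whose edges each lie within one set $\Pi(C)$. It is
$$\text{minimize }\ \sum_{C,I}\lambda_{C,I}|G_{C,I}|+|Y|\quad\text{subject to}\quad\sum_{C,I}\lambda_{C,I}I+Y\ \text{ is feasible for }\Pi .$$

We claim that its expected value is at most $\mathrm{OPT}+O(\varepsilon)\Gamma$. Cut the solution of Lemma 9 at the cube boundaries, and move each crossing to its nearest anchor. This gives a multigraph $G_C$ for each cube.

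Every $u\in U(C)$ can send $r_u$ units to the moved crossings, whose capacities sum to $\operatorname{cross}C$. By Lemma 6, we can make $G_C$ anchor $U(C)$ at $\Pi(C)$. The moves and additions together cost $O(\delta\log D)\operatorname{cr}\mathcal Q(\sigma)$. By Lemma 8(c) and the choice of $\delta$, this is at most $\varepsilon\Gamma$ in expectation.

Double $\sum_CG_C$, split off all vertices outside $\Pi$, and halve the result. Each removed vertex belongs to one cube. We obtain half-integral networks $I_C$ whose sum is feasible for $\Pi$, where $2I_C$ is realized by edge-disjoint paths in $2G_C$.

If $|I_C|\le c_0(C)/\varepsilon$, choose the candidate for $I_C$. It costs no more than the rerouted and capped $G_C$ of Lemma 10. Otherwise choose $G_{C,0}$ and put $I_C$ into $Y$, at cost at most $(1+\varepsilon)|I_C|\le(1+\varepsilon)|G_C|$. This proves the claim. The same comparison gives $\mathbb E\sum_Cc_0(C)\le(1+O(\varepsilon))\Gamma$.

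**Rounding.** For each $C$, draw $t$ independent samples $I_{C,1},\dots,I_{C,t}$ from $\lambda_C$. Wherever their average has less weight than $\sum_I\lambda_{C,I}I$, add the deficit to $Y$.

Each of the at most $D^2$ edges of a candidate $I$ costs at most $c_0(C)/\varepsilon$. By the variance bound, the expected addition is at most $D^2c_0(C)/(\varepsilon\sqrt t)\le\varepsilon c_0(C)$.

Round $Y$ up to integers, at cost $O(\operatorname{size}\sigma)$, and put
$$G_i=Y+\sum_CG_{C,I_{C,i}}.$$
These multigraphs satisfy (M1). They satisfy (M2) because $G_i$ routes $Y+\sum_CI_{C,i}$, and the average of these networks is feasible for $\Pi$. Their expected average cost is $\mathrm{OPT}+O(\varepsilon)\Gamma$.

Now apply Theorem 17. We have $\gamma m=\varepsilon m/t$, and (7) gives $L\log^cn=O(\Gamma/\log n)$. Adding the solutions of the other subinstances and rescaling $\varepsilon$, we obtain our main result.

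**Theorem 18.** *For every fixed $d$ and $\varepsilon>0$, there is a randomized polynomial-time algorithm for the survivable multigraph problem in $\mathbb R^d$ with arbitrary connectivity types, given in binary. It always returns a feasible multigraph on the given points, and its expected cost is at most $(1+\varepsilon)\mathrm{OPT}$.* □

## 6 Extensions

When Steiner points are unrestricted, parallel edges are unnecessary and vertex-connectivity can be obtained as well.

**Corollary 19.** *Suppose that the types are polynomially bounded and that Steiner points may be placed anywhere in $\mathbb R^d$, for fixed $d$. Then both the vertex-connected and the edge-connected survivable network design problems in simple graphs have a randomized PTAS, relative to the infimum cost.*

*Proof.* Any solution of either problem is a feasible multigraph on a finite point set. Take an optimal multigraph on that set with the fewest edges. It is a union of polynomially many simple paths, so its degrees are polynomially bounded. By the forest structure in the proof of Lemma 9, it has polynomially many edges. Its Steiner points can therefore be moved to a grid of polynomial size at relative cost $\varepsilon$. Apply Theorem 18 to the terminals and this grid.

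In the output, replace each vertex $v$ by a clique consisting of $v$ and one new point for each incident edge, all very close to $v$. Attach each edge to its own two new points. The result is a simple graph in which edge-disjoint simple paths become internally vertex-disjoint. The extra cost can be made as small as we wish. □

Our proof does not cover simple graphs or vertex-connectivity when the Steiner points are prescribed. Nor does it cover general pairwise requirements $r_{uv}$, since anchoring relies on a common root.
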